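# On the approximability of the box-constrained total least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box-constrained total least squares problem (BTLS) is known to be NP-hard, and to have a relative $4/7$-approximation when the box is centered at zero. We determine its relative approximability without centering to within $0.06$. For arbitrary boxes, finding a relative $0.63$-approximate solution is NP-hard, while a randomized rounding of the standard SDP relaxation attains $11/16+\varepsilon$. For boxes containing zero, every constant ratio below $1/2$ is NP-hard, and the same rounding attains $5/9+\varepsilon$. For the box $[-1,1]^n$, a strengthened SDP gives a randomized absolute $O((n\log n)^{1/3})$-approximation, and the exponent $1/3$ is best possible for this relaxation.

## 1. Introduction

This paper concerns the problem
$$\text{(BTLS)}\qquad \min\ f(x)=\frac{\|Ax-b\|^2}{x^Tx+1}\quad\text{s.t.}\quad l\le x\le u,$$
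where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $l_i<u_i$ for all $i$. It adds bounds on the unknowns to the total least squares model [8], in which both $A$ and $b$ are noisy. Beck and Teboulle [2] introduced it and gave a semidefinite programming (SDP) relaxation. For recent work on the global solution of related fractional problems, see [11].

Let $\underline p$ and $\overline p$ be the minimum and maximum of $f$ on the box. A feasible $x$ is a *relative $\rho$-approximate solution* if $f(x)-\underline p\le\rho(\overline p-\underline p)$. It is an *absolute $R$-approximate solution* if $f(x)\le R\,\underline p$.

Xu, Xia and Han [16] proved that (BTLS) is NP-hard by a reduction from the partition problem, which gives no constant approximation gap. For $l+u=0$, they obtained the relative ratio $4/7$ from the results of Nesterov [14] and Ye [17]. For $[-1,1]^n$, they obtained the absolute ratio $n+1$, or $(n+1)/2$ under an additional assumption. These guarantees do not cover their motivating example, the pixel box $[0,255]^n$. The rounding in [17] changes only the signs of the variables, and this preserves feasibility only in a centered box.

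Our main result strengthens the NP-hardness theorem to an inapproximability bound and nearly matches it with an algorithm.

| Boxes | NP-hard relative ratio (Theorem 2) | Relative ratio attained in randomized polynomial time (Theorem 5) |
|---|---|---|
| arbitrary | $0.63$ | $11/16+\varepsilon=0.6875+\varepsilon$ |
| $l\le0\le u$ | any constant below $1/2$ | $5/9+\varepsilon<0.5556+\varepsilon$ |

Since $5/9<4/7<0.63$, the guarantee $4/7$ extends to every box containing zero. It cannot extend to all boxes unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The hardness proof uses the framework of Guruswami et al. [9] and Briët, Regev and Saket [4]. It combines the loss $2/\pi$ for bounded variables [4] with the loss $1/2$ for nonnegative variables, which is familiar from nonnegative principal component analysis [12]. A positive lower bound couples the two through the denominator and produces a gap larger than either one.

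The algorithm uses smoothed hyperplane rounding [5, 18] and the classical sine expansion behind the constant $\sinh(\pi/2)$ in Grothendieck-type inequalities; see [6]. Its new ingredient is a random center, which moves away from zero only as far as the rounding requires. For centered boxes, the sine expansion already gives a constant better than $5/9$ (Remark 1), so our contribution concerns the other boxes.

Our second result improves the absolute ratio on $[-1,1]^n$ from order $n$ to $O((n\log n)^{1/3})$. It is motivated by the question in [16] of whether a strengthened SDP yields a better approximation. The same exponent appears in [3] for a different, discrete ratio problem.

Section 2 proves hardness, Section 3 treats relative approximation, and Section 4 treats the strengthened SDP. Section 5 states what remains open.

**Notations.** The optimal value of a problem is $v(\cdot)$. The standard normal distribution function and density are $\Phi$ and $\varphi$. We put $t_+=\max(t,0)$, $D(x)=x^Tx+1$, $M=[A,-b]^T[A,-b]$ and $[x]=\binom x1\binom x1^T$. Thus $f(x)=\operatorname{Tr}(M[x])/\operatorname{Tr}[x]$. The hardness results concern rational data. In the algorithms, as in [16], we disregard the finite precision of convex programming and Gaussian sampling.

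## 2. Hardness of approximation

We use the Smooth Label Cover theorem of [9], as stated in [4, Theorem 2.1]. An instance consists of a regular graph with vertex set $V$ and a map $\pi_{ev}:\{1,\dots,R\}\to\{1,\dots,k\}$ for each edge $e$ and each endpoint $v$. A labeling satisfies $e=vw$ if $\pi_{ev}$ and $\pi_{ew}$ send the labels of $v$ and $w$ to the same value.

For all $\zeta,\sigma>0$ there are $R$, $k$ and $t$, with $t$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:

- for every $v$ and $i\ne j$, at most a $\sigma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;
- every fiber of every $\pi_{ev}$ has at most $t$ elements;
- every set of $\beta|V|$ vertices spans at least a $\beta^2/2$ fraction of the edges.

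Let $H$ be the space of all $a=(a_v)_{v\in V}$, $a_v\in\mathbb R^R$, such that
$$\sum_{i:\,\pi_{ev}(i)=j}a_{vi}=\sum_{i:\,\pi_{ew}(i)=j}a_{wi}\qquad\text{for every edge }e=vw\text{ and every }j.\tag{1}$$
Give $H$ the norm $\|a\|^2=\mathbb E_v\|a_v\|^2$. The next lemma is implicit in [4, Section 3], whose argument we follow.

**Lemma 1.** *For every $\delta\in(0,1)$, the parameters can be fixed so that it is NP-hard to distinguish the following cases.*

*(Yes) Some $a\in H$ has every $a_v$ equal to a coordinate unit vector.*

*(No) Every $a\in H$ with $\|a\|\le1$ satisfies $\mathbb E_v\|a_v\|_\infty\le\delta$.*

*Proof.* A satisfying labeling gives the Yes case. Put $\beta=\delta/3$ and $\zeta=\beta^{12}/1024$. Suppose that $a\in H$, $\|a\|\le1$ and $\mathbb E_v\|a_v\|_\infty>3\beta$. We find a labeling that satisfies a $\zeta$ fraction of the edges.

Let $V_0=\{v:\|a_v\|_\infty\ge\beta,\ \|a_v\|\le1/\beta\}$. The vertices outside $V_0$ contribute at most $2\beta$ to the expectation. Hence $|V_0|\ge\beta^2|V|$, and $V_0$ spans at least a $\beta^4/2$ fraction of the edges.

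For $v\in V_0$, the set $\{i:|a_{vi}|\ge\beta/(4t)\}$ has at most $16t^2/\beta^4$ elements. If $\sigma$ is small enough in terms of $\beta$ and $t$, at least a $\beta^4/4$ fraction of all edges lie in $V_0$ and have both maps injective on these sets.

On such an edge $vw$, the fiber containing a largest coordinate of $a_v$ has a sum of modulus at least $3\beta/4$. By (1), the corresponding fiber at $w$ contains a coordinate of modulus at least $\beta/2$. Label each $v\in V_0$ uniformly from $\{i:|a_{vi}|\ge\beta/4\}$, a set of size at most $16/\beta^4$. The expected fraction of satisfied edges is at least $(\beta^4/4)(\beta^4/16)^2=\zeta$. ∎

We also need the mean central limit theorem [7]. Let $X_i$ be independent centered variables with total variance $s^2>0$, and let $g\sim N(0,1)$. Then every $1$-Lipschitz function $h$ satisfies
$$\Big|\mathbb Eh\Big(\sum_iX_i\Big)-\mathbb Eh(sg)\Big|\le s^{-2}\sum_i\mathbb E|X_i|^3.\tag{2}$$

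**Theorem 2.** *Finding a relative $0.63$-approximate solution of (BTLS) is NP-hard. For every fixed $\rho<1/2$, finding a relative $\rho$-approximate solution is NP-hard even when $l\le0\le u$.*

*Proof.* Take $\lambda=1$ for the first statement and $\lambda=0$ for the second, and put $\gamma=3\lambda/4$. We will fix a large integer $q\ge3$ first, and then a small $\delta$ in Lemma 1.

*Construction.* Give $\Omega=\{0,\dots,q^2\}\times\{-1,1\}$ the uniform measure. Let $\psi$ equal $q$ when the first component is $0$, and $-1/q$ otherwise. Let $\chi$ be the second component. Both have mean $0$ and variance $1$. On $I=V\times\Omega^R$, with the uniform measure, define
$$a^\psi(v,\omega)=\sum_ia_{vi}\psi(\omega_i),\qquad a^\chi(v,\omega)=\sum_ia_{vi}\chi(\omega_i).$$
Both functions have mean square $\|a\|^2$.

Choose a rational $\theta>0$ such that $\alpha:=1/(\theta^2|I|)$ lies in $[1/(4q^2),1/q^2]$. For $x\in[\lambda,2q]^I$ and $y\in[-1/q,1/q]^I$, set
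$$L(a)=\mathbb E[xa^\psi]+\gamma q\,\mathbb E[ya^\chi],\qquad r(x,y)=\frac{\max\{L(a)^2:a\in H,\ \|a\|\le1\}}{\alpha+\mathbb Ex^2+\mathbb Ey^2}.$$
The numerator is the squared norm of an orthogonal projection onto $H$. In the variables $w=\theta(x,y)$ we therefore have $r=w^TPw/D(w)$, where $P\succeq0$ is rational and computable in polynomial time.

Take an integer $K\ge\operatorname{Tr}P$. Then $KD(w)-w^TPw$ is a positive semidefinite form in $(w,1)$. It can be written as $\|Aw-b\|^2$ with rational $A,b$ in polynomial time. To do so, take an $LDL^T$ factorization and write each pivot $i/j=ij/j^2$ as a sum of rational squares, using the binary expansion of $ij$.

The resulting instance has $f=K-r$ and $\overline p\le K$. Thus every relative $\rho$-approximate solution satisfies
$$r\ge(1-\rho)\max r.\tag{3}$$
When $\lambda=0$, the box contains zero.

*The Yes case.* Let $a$ be as in Lemma 1. The point $x=\lambda+\frac43(a^\psi+1/q)$, $y=a^\chi/q$ is feasible and has $L(a)=4/3+\gamma$. Hence
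$$\max r\ge\frac{(4/3+\gamma)^2}{(\lambda+\frac4{3q})^2+\frac{16}9+\frac2{q^2}}.$$
As $q\to\infty$, this bound tends to $25/16$ if $\lambda=1$, and to $1$ if $\lambda=0$.

*The No case.* Fix a feasible $(x,y)$ and a maximizing $a$ with $L=L(a)\ge0$. Put $z=L/(\alpha+\mathbb Ex^2)$. Since $L\le(\mathbb Ex^2)^{1/2}+1$, we have $z\le2/\alpha\le8q^2$. Moreover,
$$r(x,y)\le2zL-z^2(\alpha+\mathbb Ex^2)\le\mathbb Eh(a^\psi)+2\gamma z\,\mathbb E|a^\chi|,$$
where
$$h(t)=\max_{\lambda z\le\xi\le2qz}(2t\xi-\xi^2)\le2\lambda zt-\lambda^2z^2+(t-\lambda z)_+^2.$$
The function $h$ is $4qz$-Lipschitz, and $\mathbb E|\psi|^3\le q$. At each vertex, replace $a^\psi$ and $a^\chi$ by $\|a_v\|g$. By (2), the total error is at most $(4q^2+2)z\,\mathbb E_v\|a_v\|_\infty=O(q^4\delta)$.

Define
$$F(z)=2\gamma\sqrt{2/\pi}\,z-\lambda^2z^2+\mathbb E(g-\lambda z)_+^2,\qquad G=\sup_{z\ge0}F(z).$$
After the replacement, a vertex with $s=\|a_v\|>0$ contributes at most $s^2F(z/s)\le Gs^2$. A vertex with $s=0$ contributes at most $0$. Therefore
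$$\max r\le G+O(q^4\delta).$$

If $\lambda=0$, then $G=1/2$. If $\lambda=1$, then
$$F(z)=\tfrac32\sqrt{2/\pi}\,z-z^2+(1+z^2)(1-\Phi(z))-z\varphi(z),$$
and $F''(z)=-2\Phi(z)\le-1$ for $z\ge0$. From $\Phi(0.35)=0.63683\ldots$ and $\varphi(0.35)=0.37524\ldots$ we get $F(0.35)<0.5728$ and $|F'(0.35)|<0.001$. Consequently,
$$G<0.573<0.37\cdot\tfrac{25}{16}.$$
In both cases, for large $q$ and then small $\delta$, a point satisfying (3) distinguishes Yes from No. ∎

## 3. Relative approximation

The relaxation of [2] is
$$\text{(SDP)}\qquad\begin{aligned}\min\ &\operatorname{Tr}(MW)\\ \text{s.t. }&W_{ii}-(l_i+u_i)W_{i,n+1}+l_iu_iW_{n+1,n+1}\le0,\quad i=1,\dots,n,\\ &\operatorname{Tr}W=1,\quad W\succeq0.\end{aligned}$$
Let $W$ be optimal. Its last diagonal entry is positive, since otherwise the constraints force $\operatorname{Tr}W=0$. Dividing by this entry gives
$$X=\begin{pmatrix}\bar x\bar x^T+\Sigma&\bar x\\ \bar x^T&1\end{pmatrix},\qquad\Sigma\succeq0,\quad\Sigma_{ii}\le(u_i-\bar x_i)(\bar x_i-l_i),\tag{4}$$
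with $\operatorname{Tr}(MX)\le\underline p\operatorname{Tr}X$.

We will write $X$ as a difference of two moment matrices of measures on the box. The ratio is then governed by the trace of the subtracted matrix. We begin with the scalar estimates.

**Lemma 3.** *For $\tau\in[0,1]$, let*
$$c=\frac{104}{3}\cdot\frac{\tau(2-\tau)}{(\tau+5)^2},\qquad s=\frac{\tau(9-4\tau)}5.$$
*Then $c\le104/105$, $\tau\le s\le1$, and*
$$\tfrac2\pi\arcsin c\le s,\tag{5}$$
$$(\tau^2+\tfrac52)s-\tau(2-\tau)\le\tfrac52\tau,\tag{6}$$
$$\tfrac54\cdot\tfrac2\pi\arcsin\sqrt c\le\tfrac{19}{20}\sqrt{2\tau}+\tfrac{11}5\tau.\tag{7}$$

*Proof.* The first claims follow from $s-\tau=\frac45\tau(1-\tau)$ and
$$1-s=\frac{(1-\tau)(5-4\tau)}5,\qquad1-c=\frac1{105}+\frac{104}{105}\Big(\frac{5-6\tau}{5+\tau}\Big)^2.\tag{8}$$
In (6), the right side minus the left side equals $\tau^2(1-\tau)(5-4\tau)/5\ge0$.

For (7), use $c\le\frac{208}{75}\tau$ and $\arcsin y\le y+(\frac\pi2-1)y^2$ on $[0,1]$. They bound the left side by $0.938\sqrt{2\tau}+1.27\tau$.

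For (5), we must show $c\le\sin y$, where $y=\pi s/2$. First let $0<\tau\le1/2$. Then $\tau(9-4\tau)^2\le24.5$, so $y^2/6\le0.404\tau$. Hence
$$\frac{\sin y}\tau\ge(2.827-1.257\tau)(1-0.404\tau)\ge2.827-2.4\tau+0.5\tau^2.$$
The function $c/\tau$ is convex, and its endpoint values give $c/\tau\le2.774-2.1\tau$. The difference between the two bounds is $0.053-0.3\tau+0.5\tau^2>0$.

Now let $\tau\ge1/2$. Since $\sin y\ge1-\frac{\pi^2}8(1-s)^2$, it suffices to show
$$1.111(1-s)\le\sqrt{1-c}.$$
For $\tau\ge0.78$, the left side is less than $0.092<1/\sqrt{105}$. For $1/2\le\tau\le0.78$, apply Cauchy–Schwarz to (8) with the unit vector $(1/2,\sqrt3/2)$. This gives
$$\sqrt{1-c}\ge0.0487+0.149(5-6\tau).$$
At $\tau=1/2$ and $\tau=0.78$, this affine function exceeds $0.346$ and $0.096$, respectively. The convex function $1.111(1-s)$ is below $0.334$ and $0.092$ at these points, so it lies below the affine function throughout the interval. ∎

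**Lemma 4.** *For every $X$ as in (4), there are random points $Y,Z$ of the box such that*
$$X=\tfrac94\,\mathbb E[Y]-\tfrac54\,\mathbb E[Z],\tag{9}$$
*where $[Y]$ and $[Z]$ are the lifted matrices. For every $i$,*
$$\tfrac54\,\mathbb EZ_i^2\le\begin{cases}\frac54X_{ii}&\text{if }l_i\le0\le u_i,\\[2pt] \frac{11}5X_{ii}&\text{otherwise.}\end{cases}\tag{10}$$
*The point $Y$ can be sampled in expected polynomial time, and $\mathbb ED(Y)^2\le C_0(\operatorname{Tr}X)^2$ for an absolute constant $C_0$.*

*Proof.* Let $w_i=(u_i-l_i)/2$. Define $\tau_i\in[0,1]$ by $\Sigma_{ii}=w_i^2\tau_i(2-\tau_i)$. By (4),
$$l_i+w_i\tau_i\le\bar x_i\le u_i-w_i\tau_i.\tag{11}$$
Put $m_i=(\tau_i+5)/6$ and
$$C_{ij}=\frac{26}{27}\cdot\frac{\Sigma_{ij}}{w_im_iw_jm_j}.$$
Then $C\succeq0$, and $C_{ii}$ is the number $c$ of Lemma 3 at $\tau=\tau_i$.

*Smoothed signs.* Take $g\sim N(0,C)$ and set
$$\xi_i=2\Phi\big(g_i/\sqrt{1-C_{ii}}\big)-1\in[-1,1].$$
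This is the conditional mean, given $g$, of $\operatorname{sign}(g_i+\sqrt{1-C_{ii}}\,g')$ for an independent standard normal $g'$. The signs of two centered jointly normal variables with correlation $t$ have correlation $\frac2\pi\arcsin t$. Using a separate $g'$ for each factor, we obtain
$$S_{ij}:=\mathbb E\xi_i\xi_j=\tfrac2\pi\arcsin C_{ij},\qquad\mathbb E|\xi_i|=\mathbb E\,\xi_i\operatorname{sign}(g_i)=\tfrac2\pi\arcsin\sqrt{C_{ii}}.\tag{12}$$
The first formula includes the case $i=j$. Thus
$$C_{ij}=\sum_{k\ge0}(-1)^ka_kS_{ij}^{2k+1},\qquad a_k=\frac{(\pi/2)^{2k+1}}{(2k+1)!}.$$
The sums of $a_k$ over even and odd $k$ are $(\sinh\frac\pi2+1)/2<1.6507$ and $(\sinh\frac\pi2-1)/2<0.6507$. After multiplication by $27/26$, they are less than $12/7$ and $5/7$, respectively.

Let $\Pi_k$ be the coordinatewise product of $\xi$ with $2k$ independent copies of $\xi$. Using further independent randomness, define two vectors:

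- $\eta=\Pi_k$ with probability $\frac7{12}\cdot\frac{27}{26}a_k$ for each even $k$, and $\eta=0$ otherwise;
- $\zeta=\Pi_k$ with probability $\frac75\cdot\frac{27}{26}a_k$ for each odd $k$, and $\zeta=0$ otherwise.

Then $|\eta_i|,|\zeta_i|\le|\xi_i|$, and
$$w_im_iw_jm_j\Big(\tfrac{12}7\mathbb E\eta_i\eta_j-\tfrac57\mathbb E\zeta_i\zeta_j\Big)=\Sigma_{ij}.\tag{13}$$

*The points $Y$ and $Z$.* Let $v_i$ be the point of $[\,l_i+w_i|\xi_i|,\ u_i-w_i|\xi_i|\,]$ nearest to zero. Define
$$Y=\begin{cases}(\bar x_i+w_i\tau_i\eta_i)_i&\text{with probability }4/9,\\(v_i+w_i\eta_i)_i&\text{with probability }5/9,\end{cases}$$
$$Z=\begin{cases}(v_i+w_i\frac{4\tau_i-1}3\eta_i)_i&\text{with probability }3/7,\\(v_i+w_im_i\zeta_i)_i&\text{with probability }4/7.\end{cases}$$
All four points are feasible, by (11) and the choice of $v$. Sampling $Y$ takes a bounded expected number of Gaussian vectors.

Replacing $\xi$ by $-\xi$ preserves its law, fixes $v$, and reverses the signs of $\eta$ and $\zeta$. Hence $\eta$ and $\zeta$ have mean zero and are uncorrelated with $v$. On the right side of (9), the terms containing only $v$ cancel, and those containing only $\bar x$ give $[\bar x]$. The remaining terms give $\Sigma$, by (13) and the identity
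$$\tau_i\tau_j+\frac54-\frac{15}{28}\cdot\frac{(4\tau_i-1)(4\tau_j-1)}9=\frac{12}7m_im_j.$$
This proves (9).

*The bound on $Z$.* Fix $i$ and drop the index. By scaling and reflecting this coordinate, assume $w=1$ and $l+u\ge0$. Then $l\ge-1$ and $v=(l+|\xi|)_+$. By (11),
$$X_{ii}\ge(l+\tau)_+^2+\tau(2-\tau).\tag{14}$$
By (5) and (12), $\mathbb E\eta^2\le\mathbb E\xi^2\le s$. The $i$th diagonal entry of (9), followed by (6), gives
$$\tfrac54\mathbb EZ^2=\tfrac54\mathbb Ev^2+(\tau^2+\tfrac54)\mathbb E\eta^2-\tau(2-\tau)\le\tfrac54\big(\mathbb Ev^2-s+2\tau\big).\tag{15}$$

Suppose $l=-d\le0$. Then $v\le(1-d)|\xi|$, so
$$\mathbb Ev^2-s\le-d(2-d)s\le-d(2-d)\tau.$$
Considering $d\le\tau$ and $d\ge\tau$ separately shows that $d(2-d)\tau\ge\tau^2-(\tau-d)_+^2$. By (14), the right side of (15) is therefore at most $\frac54X_{ii}$.

Suppose $l>0$. The right side of (15) is at most $\frac54(l^2+2l\,\mathbb E|\xi|+2\tau)$, while $X_{ii}\ge l^2+2l\tau+2\tau$. By (7) and (12),
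$$\tfrac{11}5X_{ii}-\tfrac54\mathbb EZ^2\ge\tfrac{19}{20}\big(l-\sqrt{2\tau}\big)^2\ge0.$$
This proves (10).

*The moment bound.* We have $|Y_i|\le|\bar x_i|+2w_i|\xi_i|$. Since $1-C_{ii}\ge1/105$, we also have $|\xi_i|\le11|g_i|$. The variance of $w_ig_i$ is at most $2\Sigma_{ii}$. Thus $(\mathbb EY_i^4)^{1/2}=O(X_{ii})$, and Minkowski's inequality gives the last claim. ∎

**Theorem 5.** *Let $\rho=5/9$ if $l\le0\le u$, and let $\rho=11/16$ otherwise. For every $\varepsilon\in(0,1]$, the best of $O(\varepsilon^{-2})$ independent samples of $Y$ is a relative $(\rho+\varepsilon)$-approximate solution of (BTLS) with probability at least $2/3$.*

*Proof.* We may assume $\Delta=\overline p-\underline p>0$. Put $T=\frac54\mathbb ED(Z)$. By (10), $T\le\kappa\operatorname{Tr}X$, where $\kappa=5/4$ or $11/5$, respectively. In both cases $\rho=\kappa/(1+\kappa)$.

Take the inner product of (9) with the identity matrix and with $M-\underline pI$. Since $\operatorname{Tr}(MX)\le\underline p\operatorname{Tr}X$ and $Z$ is feasible,
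$$\tfrac94\,\mathbb ED(Y)=\operatorname{Tr}X+T,\qquad\tfrac94\,\mathbb E\big(D(Y)(f(Y)-\underline p)\big)\le T\Delta.$$
It follows that
$$\mathbb E\big(D(Y)(f(Y)-\underline p)\big)\le\rho\Delta\,\mathbb ED(Y).$$

Let $\mathcal G$ be the event $f(Y)-\underline p\le(\rho+\varepsilon)\Delta$. Markov's inequality for the law weighted by $D(Y)$ gives $\mathbb E(D(Y)\mathbf 1_{\mathcal G})\ge\frac\varepsilon2\mathbb ED(Y)$. By Cauchy–Schwarz and Lemma 4,
$$\Pr(\mathcal G)\ge\frac{\varepsilon^2(\mathbb ED(Y))^2}{4\,\mathbb ED(Y)^2}\ge\frac{4\varepsilon^2}{81C_0}.$$
Independent repetition completes the proof. ∎

**Remark 1.** If $l+u=0$, one can apply the sine expansion with unsmoothed signs to the whole matrix $X$. The denominator is then constant, and the ratio becomes $(\sinh\frac\pi2-1)/(\sinh\frac\pi2+1)<0.395$. This is essentially the symmetric Grothendieck inequality of Friedland and Lim [6], and we do not claim it as new.

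**Remark 2.** The proof of Theorem 5 does not use $M\succeq0$. It applies to any quadratic numerator.

## 4. Improved SDP relaxation

In this section the box is $[-1,1]^n$ with $n\ge2$. Regard $W$ as the lifting of $\binom yz\binom yz^T$. Let (RSDP) be (SDP) together with the linearizations of
$$(z\pm y_i)(z\pm y_j)\ge0,\qquad i,j=1,\dots,n,$$
for all four choices of signs. These are the reformulation-linearization constraints [1]. The strengthened relaxation in [16] uses only the products with opposite signs, together with some second-order cone constraints.

Our rounding combines Sinkhorn scaling [15] with the sampling and union bound argument of Nemirovski, Roos and Terlaky [13].

**Theorem 6.** *For the box $[-1,1]^n$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a feasible $x$ with*
$$f(x)\le O\big((n\log n)^{1/3}\big)\,v(\mathrm{RSDP}).$$

*Proof.* Put $\lambda=v(\mathrm{RSDP})$. Normalize an optimal solution as in (4) and write $X=UU^T$. Let the rows of $U$ be $r_1,\dots,r_n,r_0$. The vectors in $\mathcal S=\{r_0,\ r_0\pm r_1,\dots,r_0\pm r_n\}$ have norm at most $2$ and pairwise nonnegative inner products.

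Put $P=U^TMU$ and $B=U^TU$, so that $\operatorname{Tr}P=\lambda\operatorname{Tr}B$ and $\operatorname{Tr}B\le n+1$. Call $h$ *admissible* if $s^Th\ge0$ for all $s\in\mathcal S$. If also $Uh=(y,z)\ne0$, then $y/z$ is feasible and has value $h^TPh/h^TBh$. Taking $h=r_0$ gives
$$f(\bar x)\le\lambda(n+1)/\nu,\qquad\nu=1+\|\bar x\|^2.\tag{16}$$

We construct a second candidate for the case of small $\nu$. Set
$$\Lambda=32\ln(100(2n+1)),\qquad k=\Lambda+4\nu,\qquad R=\sqrt{k\Lambda}.$$
Let $s_1,\dots,s_J$ be the nonzero members of $\mathcal S$ with $s^Tr_0<1/2$. Each comes from a different index with $|\bar x_i|>1/2$, so $J\le k$.

Rescale these vectors by the positive numbers $d_a$ that minimize
$$\tfrac12\Big\|\sum_ad_as_a\Big\|^2-\sum_a\ln d_a.$$
This convex function has a minimizer because the Gram matrix is nonnegative with positive diagonal. By stationarity, the rescaled Gram matrix is doubly stochastic. Hence $T=\sum_as_as_a^T\preceq I$.

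Let $h\sim N(c,\Gamma)$, where
$$c=\sum_as_a+\sqrt k\,r_0,\qquad\Gamma=\Lambda^{-1}(T+I/k)^{-1}.$$
Then $\|c\|^2\le4k$ and $\Gamma\preceq(k/\Lambda)I$. Each $s_a^Th$ has mean at least $1$ and variance at most $1/\Lambda$. For every other nonzero $s\in\mathcal S$, the variable $s^Th$ has mean at least $\sqrt k/2$ and variance at most $4k/\Lambda$. Thus $h$ fails to be admissible with probability at most $(2n+1)e^{-\Lambda/32}=1/100$.

Applying the arithmetic–geometric mean inequality to the eigenvalues of $T+I/k$ gives
$$T+\Gamma/k\succeq(2/R-1/k)I\succeq I/R.$$
So at least one of the following cases holds.

*Case 1: $\operatorname{Tr}(BT)\ge\operatorname{Tr}B/(2R)$.* Since $\operatorname{Tr}(PT)\le\operatorname{Tr}P$, one of the admissible vectors $s_a$ gives a feasible point of value at most $2R\lambda$.

*Case 2: $\operatorname{Tr}(B\Gamma)\ge k\operatorname{Tr}B/(2R)$.* We have $\mathbb Eh^TPh\le5k\operatorname{Tr}P$, so $h^TPh\le500k\operatorname{Tr}P$ with probability at least $0.99$. Also $\mathbb E(h^TBh)^2\le3(\mathbb Eh^TBh)^2$, since $h$ is Gaussian and $B\succeq0$. By the Paley–Zygmund inequality, $h^TBh\ge k\operatorname{Tr}B/(4R)$ with probability at least $1/12$. Therefore, with probability greater than $1/20$, the vector $h$ gives a feasible point of value at most $2000R\lambda$.

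Return the best point among those given by $r_0$, the $s_a$ and a constant number of samples of $h$. By (16), with probability at least $2/3$ its value is at most $\lambda$ times
$$\min\Big\{\frac{n+1}\nu,\ 2000\sqrt{(\Lambda+4\nu)\Lambda}\Big\}=O\big((n\log n)^{1/3}\big).\qquad∎$$

**Proposition 1.** *For all large $n$, there are instances on $[-1,1]^n$ with*
$$v(\mathrm{BTLS})/v(\mathrm{RSDP})=\Omega\big((n/\log n)^{1/3}\big).$$
*There are also instances on this box with $v(\mathrm{BTLS})/v(\mathrm{SDP})=\Omega(n)$.*

*Proof.* Given $p_1,\dots,p_k\in\mathbb R^d$ and a small $\theta>0$, define an affine map $h\mapsto x(h)\in\mathbb R^n$. Its first $k$ coordinates are $1-\theta(1+p_a^Th)$. They are followed by $\lfloor(n-k)/d\rfloor$ copies of $h$, and then by zeros. Let $\mathcal L$ be its image, and use the numerator $1+K\operatorname{dist}(x,\mathcal L)^2$. By compactness,
$$v(\mathrm{BTLS})\longrightarrow1/\max\{D(x):x\in\mathcal L\cap[-1,1]^n\}\qquad(K\to\infty).$$
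Let $X=\mathbb E[x(h)]$ be the expected lifted matrix for $h\sim N(0,I_d)$. Then $\operatorname{Tr}(MX)=1$, and $\operatorname{Tr}X\ge n/2$ whenever $k+d\le n/2$.

For the second statement, take $d=1$, $k=2$ and $p_1=-p_2=\sqrt n$. For small $\theta$, the matrix $X/\operatorname{Tr}X$ is feasible for (SDP). Feasibility of $x(h)$ forces $|h|\le1/\sqrt n$, and hence $D(x(h))\le4$.

For the first statement, take $d=\lceil(n^2\ln n)^{1/3}\rceil$ and $k=10^4d$. Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^d$. The symmetrization and contraction inequalities [10] give
$$\mathbb E\sup_{\|h\|=1}\Big|\sum_a(-g_a^Th)_+-\frac k{\sqrt{2\pi}}\Big|\le4\sqrt{kd}=\frac k{25}.$$
So, with probability at least $3/4$, every $h$ satisfies $g_a^Th\le-\|h\|/5$ for some $a$.

Let $\mu^2=C_1\sqrt{d\ln d}$ for a large constant $C_1$. By standard tail bounds, with probability tending to one we also have $|g_a^Tg_b|\le\mu^2$ for all $a\ne b$ and $\|g_a\|_\infty\le\mu$ for all $a$. Fix vectors with all these properties, and put $p_a=g_a/\mu$.

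In the orthonormal system $1,h_1,\dots,h_d$, the slacks $1\pm x_i(h)$ have coefficient vectors
$$\theta(1,p_a),\qquad(2-\theta,-\theta p_a),\qquad(1,\pm e_j),\qquad(1,0),$$
where $e_j$ is a coordinate unit vector. For small $\theta$, their pairwise inner products are nonnegative. Hence $X/\operatorname{Tr}X$ is feasible for (RSDP), and $v(\mathrm{RSDP})\le2/n$.

On the other hand, feasibility of $x(h)$ forces $\|h\|\le5\mu$. Thus $D(x(h))\le1+k+25\mu^2n/d=O(d)$. For large $K$, the gap is $\Omega(n/d)$, as claimed. ∎

## 5. Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold for relative approximation of (BTLS) lies between $0.63$ and $0.6875$ for arbitrary boxes. It lies between $1/2$ and $5/9$ for boxes containing zero. Boxes that exclude zero are therefore strictly harder in the worst case. We have not determined either threshold exactly.

On $[-1,1]^n$, the full set of reformulation-linearization constraints lowers the exponent of the absolute relaxation gap from at least $1$ to exactly $1/3$. The lower bound $1/3$ concerns this relaxation only. We have not proved it for all polynomial-time algorithms.
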